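# Convex Two-Layer ReLU Networks Need Width $n^{d-1}$ in the Worst Case to Keep the NTK Margin of Every Labeling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On $n$ data points in $\mathbb R^d$, the infinite width limit of a two-layer ReLU network can be replaced by a weighted convex (gated) network with one neuron per activation cone. That network has width $O(n^{d-1})$ and is built without the labels. It has the same neural tangent kernel (NTK) matrix as the limit and, for every labeling, the same NTK separation margin.

We show that this width is optimal for the margins. For every fixed $d\ge3$ we construct a dataset on which any weighted network that keeps the margins of all binary labelings within a factor $(1\pm\varepsilon)$ has width $\Omega(\min\{n/\varepsilon^2,n^{d-1}\})$, even if its neurons are chosen with full knowledge of the data. This is tight up to polylogarithmic factors. For $\varepsilon=0$ and $n\ge5000d$, the worst-case width is $(\Theta(n/d))^{d-1}$ with absolute constants.

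The NTK matrix is cheaper to keep. Its $(1\pm\varepsilon)$ spectral approximation has worst-case width $\Theta(\min\{n/\varepsilon^2,n^2\})$ in every dimension $d\ge3$.

## 1 INTRODUCTION

Convergence proofs for two-layer ReLU networks commonly compare a finite network with its infinite width limit (Jacot et al., 2018). For regression the comparison goes through the NTK matrix $H$ (Du et al., 2019). For classification it goes through the NTK separation margin $\gamma$ (Ji and Telgarsky, 2020). Both depend only on which neurons are active on which data points. They are therefore naturally studied on *convex* two-layer ReLU networks, whose activations are fixed by separate orientation vectors.

The paper *NTK with Convex Two-Layer ReLU Networks*, cited here as (Anon.), shows that the limit is attained at finite width. Its Theorem 4.2 takes one neuron from each of the $O(n^{d-1})$ activation cones and weights it by the Gaussian measure of the cone. The labels are never used, so this single network has the correct margin for all $2^n$ labelings.

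One might expect far fewer neurons to suffice. By Carathéodory's theorem, $O(n^2)$ well-chosen cones reproduce $H$ exactly in any dimension, and hence everything that a kernel method can see of the data. We show that the margins nevertheless require $\Omega(n^{d-1})$ neurons in the worst case. We also determine, up to logarithmic factors, how much is saved by allowing a relative error $\varepsilon$.

The difficulty is that a margin is the optimal value of a convex program. A small network could have the right optimal values but very different optimizers. We show that any network with roughly correct margins on our data admits many labelings for which it has *exactly the same* dual optimizer as the limit, after a rescaling. On these labelings the margin is linear in the weights of the cones, and a discrepancy argument applies.

**Related work** Separating activations from weights goes back to (Fiat et al., 2019). Convex programs over all activation patterns were developed in (Pilanci and Ergen, 2020; Mishkin et al., 2022), and (Dwaraknath et al., 2023) write the NTK matrix as a weighted sum over these patterns. The description of $\gamma$ by cones is due to (Munteanu et al., 2022).

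For networks whose neurons may depend on the data, the best earlier lower bound we know for our problem is $\Omega(n)$. It follows from the alternating circle of (Munteanu et al., 2022). The $\Omega(\gamma^{-2})$ bounds of that paper and of (Anon.) concern Gaussian neurons with a separator fixed in advance. They do not restrict the networks considered here.

Our upper bounds are direct applications of sparsification theorems for sums of matrices (Batson et al., 2012; de Carli Silva et al., 2016) and sums of norms (Jambulapati et al., 2023). For sums of absolute values of linear forms, the logarithmic factors were recently removed (Reis and Rothvoss, 2026).

Lower bounds of order $n/\varepsilon^2$ are known for graph sparsifiers (Alon, 1997; Batson et al., 2012; Andoni et al., 2016), where they necessarily stop at $n^2$. Up to logarithms, they are also known for the bit complexity of $\ell_1$ subspace sketches (Li et al., 2020). Those results require the approximation to be correct on all cuts or all vectors. We only assume that one minimum per orthant is correct, and our instance must come from the Gaussian measure on a hyperplane arrangement of fixed dimension.

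Our proof borrows several standard techniques. We use level set rounding as in the densest subgraph problem (Charikar, 2000), the pruning of a graph to a core (Alon and Kahale, 1997), and the covering argument behind the Hardy–Littlewood maximal inequality. The row-wise Khintchine argument goes back to (Littlewood, 1930; Bohnenblust and Hille, 1931); see (Erdős and Spencer, 1971) for a related discrepancy bound.

## 2 PRELIMINARIES ON NEURAL NETWORKS

**Convex two-layer ReLU networks** A dataset consists of unit vectors $x_1,\dots,x_n\in\mathbb R^d$. A *network* of width $m$ consists of arbitrary orientation vectors $v_1,\dots,v_m\in\mathbb R^d$ and a probability vector $\rho\in\mathbb R^m$. With weights $W=(w_1,\dots,w_m)$ it outputs
$$f(V,W,\rho,x)=\sum_{j=1}^m\rho_j\langle x,w_j\rangle\mathbf 1[\langle x,v_j\rangle>0].$$
The *activation set* of $v$ is $\{s\in[n]:\langle x_s,v\rangle>0\}$. We write $\rho_U$ for the sum of the $\rho_j$ over neurons with activation set $U$. For any vector $z$ and index set $S$, we write $z(S)=\sum_{i\in S}z_i$.

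**Margin and kernel matrix** For $y\in\{-1,1\}^n$ let
$$\gamma_V(y)=\max_{\|w_j\|_2\le1}\ \min_{s\in[n]}\ y_sf(V,W,\rho,x_s),\qquad (H_V)_{ss'}=\sum_U\rho_U\langle x_s,x_{s'}\rangle\mathbf 1[s,s'\in U].$$
These are also the margin and the kernel matrix of the tangent features of a standard ReLU network with first layer $V$. Our bounds therefore cover those features as well.

Call $p\in\mathbb R^n$ *compatible* with $y$ if $y_sp_s\ge0$ for all $s$. Replace the minimum over $s$ by a minimum over probability vectors, apply the minimax theorem, and maximize over each $w_j$. This gives
$$\gamma_V(y)=\min\{N_V(p):p\text{ compatible},\ \|p\|_1=1\},\qquad N_V(p)=\sum_U\rho_U\Big\|\sum_{s\in U}p_sx_s\Big\|_2.\tag{1}$$

**The infinite width limit** Let $\rho^\infty_U$ be the probability that a standard Gaussian vector has activation set $U$. By Theorem 4.2 of (Anon.) and its proof, the infinite width margin $\gamma(y)$ and kernel matrix $H$ are those of the finite network with $\rho_U=\rho_U^\infty$. The reader may take this as their definition.

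If no two data points are parallel, then $H$ is positive definite (Du et al., 2019, Theorem 3.1). In that case (1) gives $\gamma(y)>0$ for all $y$.

**Definition 2.1.** A network is *$\varepsilon$-faithful* if $(1-\varepsilon)\gamma(y)\le\gamma_V(y)\le(1+\varepsilon)\gamma(y)$ for all $y\in\{-1,1\}^n$. It is *$\varepsilon$-spectral* if $(1-\varepsilon)H\preceq H_V\preceq(1+\varepsilon)H$.

We allow $\varepsilon=0$, and then read $n/\varepsilon^2$ as $\infty$.

### 2.1 CONTRIBUTIONS AND ROADMAP

Our results are the following.

1) For fixed $d\ge3$, $\varepsilon$-faithful networks need width $\Omega(\min\{n/\varepsilon^2,n^{d-1}\})$ in the worst case. Thus the network of (Anon.) is optimal up to a constant factor, even among networks with relative error $n^{-(d-2)/2}$.

2) For $\varepsilon=0$, $d\ge3$ and $n\ge5000d$, the worst-case width lies between $(n/(15000d))^{d-1}$ and $2(en/(d-1))^{d-1}$. In particular, it can be exponential in $n$.

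3) For every $d\ge3$, the worst-case width of $\varepsilon$-spectral networks is $\Theta(\min\{n/\varepsilon^2,n^2\})$. Width $O(n^2)$ also suffices to keep $H$ together with the margin of one labeling that is known in advance.

Complete proofs are given in the appendix. The sections proceed as follows.

- Section 3 collects the upper bounds.
- Section 4 defines the *parallel lines* data and turns networks on it into weighted hypergraphs.
- Section 5 recovers coarse information about such a hypergraph from its margins.
- Section 6 uses this information to find labelings whose optimizer is known exactly.
- Section 7 derives the two lower bounds.

## 3 CONES AND UPPER BOUNDS ON THE WIDTH

The following bounds are short consequences of known theorems. They are the benchmarks for our lower bounds.

**Proposition 3.1.** *For every dataset with $n\ge d\ge2$ and every $\varepsilon\in(0,1)$, the following networks exist:*

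1. *a $0$-faithful network of width at most $2(en/(d-1))^{d-1}$;*
2. *an $\varepsilon$-faithful network of width $O(\varepsilon^{-2}n\log(n/\varepsilon)\log^{2.5}n)$;*
3. *an $\varepsilon$-spectral network of width $O(n/\varepsilon^2)$;*
4. *for each given labeling $y$, a network of width at most $\binom{n+2}2+1$ with $H_V=H$ and $\gamma_V(y)=\gamma(y)$.*

## 4 THE PARALLEL LINES DATA

**Flat networks** Put $D=d-1\ge2$. Given distinct points $u_1,\dots,u_n\in\mathbb R^D$ and $r>0$, let $X_r$ be the dataset
$$x_s=(1,ru_s)/\|(1,ru_s)\|_2 .$$
No two of these vectors are parallel. Their activation sets are the sets $\{s:\zeta_0+\langle\zeta,u_s\rangle>0\}$, which do not depend on $r$. We call those other than $\emptyset$ and $[n]$ *cuts*.

A *flat network* $(\nu,\kappa)$ has a weight $\nu_U\ge0$ for every cut and a number $\kappa\ge1$. Its *size* is the number of nonzero $\nu_U$. Its margin for a nonconstant labeling $y$ is
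$$g_\nu(y)=\min\Big\{\sum_U\nu_U|p(U)|+\kappa\Big\|\sum_sp_su_s\Big\|_2\ :\ p\text{ compatible},\ p([n])=0,\ \|p\|_1=2\Big\}.$$
The *Gaussian flat network* is $(\mu,\pi/2)$. Here $\mu_U$ is the measure of the pairs $(\zeta_0,\zeta)$ that induce $U$, under $\sqrt{\pi/2}\,d\zeta_0\otimes\mathcal N(0,I_D)$. A flat network is *$\varepsilon$-faithful* if $|g_\nu(y)-g_\mu(y)|\le\varepsilon g_\mu(y)$ for all nonconstant $y$.

**Lemma 4.1.** *Suppose that along a sequence $r\to0$ there are $\varepsilon_r$-faithful networks of width $m$ for $X_r$, where $\varepsilon_r\le1/4$ and $\varepsilon_r\to\varepsilon$. Then there is an $\varepsilon$-faithful flat network of size at most $m$.*

**The configuration** Let $k$ be an odd positive integer, and let $\delta>0$ be sufficiently small in terms of $D$ alone. Until the end of Section 6, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$, and not on $\delta$ or $k$. Set
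$$L=1/\delta,\qquad b=1200Dk,\qquad R=b/(4\delta^2).$$
We use the $D$ vertical lines $\{q_a\}\times\mathbb R\subset\mathbb R^{D-1}\times\mathbb R$, where
$$q_1=0,\qquad q_2=2R\,\mathbf e_1,\qquad q_a=R\,\mathbf e_{a-1}\quad(3\le a\le D).$$
For $a\ne a'$ let $\theta_{aa'}=2R/\|q_a-q_{a'}\|_2\in[2/\sqrt5,2]$. In particular $\theta_{12}=1$, while $\theta_{1a}=2$ and $\theta_{2a}=2/\sqrt5$ for $a\ge3$.

On each line we place points upwards from height $0$. The *gaps* between consecutive points are alternately *long*, of length $L$, and *short*, of length $1$. The first and last gaps are long. We write $\ell_i$ for the length of gap $i$.

- The short gaps of line $a\in\{1,2\}$ are split into a set $B_a$ of size $b$ and a set $Q_a$ of size $(2D+3)k$.
- The short gaps of line $a\ge3$ form a set $Q_a$ of size $3k$.

Every line has an even number of long gaps, at least three gaps of each length, and height at most $2bL$. The total number of points is $4814Dk+2D$.

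**Networks as hypergraphs** A cut $U$ separates the two endpoints of at most one gap per line. These gaps form its *hyperedge* $e(U)$. For $e\neq\emptyset$, let $\nu_e$ be the total weight of the cuts with hyperedge $e$. Set
$$\nu(i)=\sum_{e\ni i}\nu_e,\qquad \nu(i,j)=\sum_{e\ni i,j}\nu_e\quad(i\ne j),\qquad\nu(i,i)=0,\qquad\deg_\nu(i)=\sum_j\nu(i,j).$$

**Lemma 4.2.** *Every gap satisfies $\mu(i)=\ell_i$ and $\deg_\mu(i)\le4D\delta\ell_i$. For gaps $i,j$ on lines $a\ne a'$,*
$$(1-\delta)\,\theta_{aa'}\delta^2\ell_i\ell_j/b\ \le\ \mu(i,j)\ \le\ \theta_{aa'}\delta^2\ell_i\ell_j/b .$$
*If $e$ consists of one short gap from each line, then $\mu_e=\Omega(R^{1-D})$.*

Call $p$ *neutral* if it sums to zero on every line. Neutral vectors correspond bijectively to vectors $P$ indexed by gaps, where $P_i$ is the sum of $p$ below gap $i$ on its line.

A cut meets all lines in lower segments, or all lines in upper segments. Hence $|p(U)|=|P(e(U))|$ for neutral $p$. The objective that defines $g_\nu$ then equals
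$$F_\nu(P)+\kappa\Big|\sum_i\ell_iP_i\Big|,\qquad\text{where }F_\nu(P)=\sum_e\nu_e|P(e)| .$$

## 5 WHAT THE MARGINS REVEAL ABOUT A NETWORK

In this section and the next, $(\nu,\kappa)$ is an arbitrary $\delta^3$-faithful flat network. The Gaussian flat network is one example. We begin with the weights of single gaps.

**Lemma 5.1.** *Every gap satisfies $|\nu(i)-\ell_i|\le9\delta^3\ell_i$. Moreover, $\sum_i\deg_\nu(i)=O(k)$.*

Individual gaps may still have a large degree, and we must stay away from them. A *run* is a set of consecutive gaps on one line. Call a short gap $i$ *safe* if every run $I\ni i$ satisfies
$$\sum_{h\in I}\deg_\nu(h)\le L|I|/100 .$$
For $\mu$, all short gaps are safe by Lemma 4.2.

Let $A$ be a nonempty set of short gaps, and let $\sigma\in\{-1,1\}^A$ be constant on each line. We define a labeling $y_{A,\sigma}$. For each $i\in A$, the upper endpoint of $i$ gets label $-1$ if $\sigma_i=1$, and the lower endpoint gets label $-1$ if $\sigma_i=-1$. All other points get label $+1$. For $z\in\mathbb R^A$, we write $\sigma z$ for the entrywise product, extended by zeros to all gaps.

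The next lemma shows that for such labelings the gaps outside $A$ can be ignored.

**Lemma 5.2.** *All but $O(\delta k)$ short gaps are safe. If $A$ consists of safe gaps, then*
$$g_\nu(y_{A,\sigma})\ge\min\{F_\nu(\sigma z):z\in\mathbb R^A_{\ge0},\ \|z\|_1=1\}.$$

If $A$ lies on two lines, this minimum is a densest subgraph problem. Its value determines the distribution of the pair weights. Let
$$G_\nu(S,T)=\delta^{-2}\sum_{i\in S,\,j\in T}\nu(i,j).$$

**Lemma 5.3.** *If $S$ and $T$ are sets of safe gaps on lines $a\ne a'$, then*
$$\big|G_\nu(S,T)-\theta_{aa'}|S||T|/b\big|=O(\delta)\,(|S|+|T|).$$

## 6 LABELINGS WITH A COMMON OPTIMIZER

The estimates so far have constant accuracy and concern only pairs of gaps. We need estimates of accuracy $\varepsilon$ for $D$-tuples. The first step is to discard a few more gaps, so that the averages in Lemma 5.3 become bounds for every remaining gap. Fix $\tau=1/40$.

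**Lemma 6.1.** *There are sets of safe gaps $B_c'\subseteq B_c$ and $Q_a'\subseteq Q_a$, together missing $O(\delta k)$ short gaps, with the following property. Put $B'=B_1'\cup B_2'$ and $Q'=\bigcup_aQ'_a$. If $i\in B'\cup Q'$ lies on line $a$ and $G\in\{G_\nu,G_\mu\}$, then*
$$G(i,Q')\le\tau,\qquad |G(i,B_c')-\theta_{ac}|\le\tau\quad\text{for }c\in\{1,2\}\setminus\{a\}.$$

From now on, $\sigma=1$ on line $1$ and $\sigma=-1$ on all other lines. Call a set of short gaps *balanced* if exactly half of it lies on line $1$. Call $A$ *admissible* if it is balanced and $B'\subseteq A\subseteq B'\cup Q'$.

The next lemma is the central step. The large sets $B_1'$ and $B_2'$ tie the coordinates of $z$ together so strongly that the constant vector is optimal. The conclusion has no error term.

**Lemma 6.2.** *Every admissible $A$ satisfies*
$$g_\nu(y_{A,\sigma})=F_\nu(\sigma\mathbf 1_A)/|A|\qquad\text{and}\qquad g_\mu(y_{A,\sigma})=F_\mu(\sigma\mathbf 1_A)/|A| .$$

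The right-hand sides are linear in the weights. Inclusion–exclusion over admissible sets can therefore isolate the hyperedges of size $D$. For an array $\Delta$ on $Y_1\times\dots\times Y_D$, define
$$\|\Delta\|=\max_{z^a\in[-1,1]^{Y_a}}\Big|\sum_{i_1,\dots,i_D}\Delta_{i_1\dots i_D}\,z^1_{i_1}\cdots z^D_{i_D}\Big| .$$

**Lemma 6.3.** *Let $(\nu,\kappa)$ be $\varepsilon$-faithful with $0\le\varepsilon\le\delta^3$. Then there are sets $Y_a\subseteq Q_a$ of size $2k$ such that the array $(\nu_e-\mu_e)$ on $Y_1\times\dots\times Y_D$ has norm $O(\varepsilon k)$.*

## 7 TWO LOWER BOUNDS

Both lower bounds rest on the fact that a sparse array is far from every array whose entries are all large.

**Lemma 7.1.** *Let $\mu,\nu$ be arrays on $[t]^D$. Suppose that all entries of $\mu$ are at least $\mu_0>0$ and that $\nu$ has at most $m\le t^D/4$ nonzero entries. Then*
$$\|\nu-\mu\|\ge\frac{\mu_0t^D}{4\big(1+3^{D-1}\sqrt{2m/t}\big)} .$$

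**The margins of all labelings** Lemmas 4.1, 6.3 and 7.1 yield our main result.

**Theorem 7.2.** *For every $d\ge3$ there is $c_d>0$ with the following property. For every $n\ge5000d$ there is a dataset of at most $n$ pairwise non-parallel unit vectors in $\mathbb R^d$ such that, for all $\varepsilon\in[0,1)$, every $\varepsilon$-faithful network has width*
$$m\ \ge\ \min\Big\{\frac{c_d\,n}{\varepsilon^2},\ \Big(\frac n{15000\,d}\Big)^{d-1}\Big\}.$$

For fixed $d$, Proposition 3.1 matches this up to a constant factor when $\varepsilon\le n^{-(d-2)/2}$. For larger $\varepsilon$ it matches up to a factor $O(\log^{3.5}n)$.

**The kernel matrix** Two lines suffice for the corresponding statement about $H$.

**Theorem 7.3.** *There is an absolute constant $c>0$ with the following property. For all $d\ge3$ and $n\ge4$ there is a dataset of at most $n$ unit vectors in $\mathbb R^d$ such that, for all $\varepsilon\in[0,1)$, every $\varepsilon$-spectral network has width $m\ge c\min\{n/\varepsilon^2,n^2\}$.*

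This matches items 3 and 4 of Proposition 3.1. For fixed $d\ge4$ and large $n$, the two requirements thus have different costs. On the data of Theorem 7.2, some network of width $O(n^2)$ has exactly the kernel matrix $H$. Yet every network of that width has relative margin error $\Omega(n^{-1/2})$ on some labeling.

## 8 CONCLUSION

Taking one neuron per cone is, in the worst case, an optimal way to attain the infinite width margins of all labelings in fixed dimension $d\ge3$. A relative error $\varepsilon$ reduces the width to about $n/\varepsilon^2$ and no further. Keeping only the kernel matrix and the margin of one known labeling reduces it to $\Theta(n^2)$.

Our dataset lies in a small spherical cap and is not in general position. The proof also uses both inequalities in Definition 2.1. We leave open whether the lower bound holds for random data, or for the one-sided requirement $\gamma_V(y)\ge(1-\varepsilon)\gamma(y)$. Theorem 7.3 concerns the matrix $H$, and matching only its eigenvalues may be cheaper.

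## REFERENCES

- N. Alon. On the edge-expansion of graphs. *Combin. Probab. Comput.*, 1997.
- N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.
- A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.
- Anonymous. NTK with convex two-layer ReLU networks. Manuscript.
- J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.*, 1931.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
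- M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016. arXiv:1107.0088.
- S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- R. V. Dwaraknath, T. Ergen, and M. Pilanci. Fixing the NTK: from neural network linearizations to exact convex programs. *NeurIPS*, 2023.
- P. Erdős and J. Spencer. Imbalances in $k$-colorations. *Networks*, 1971.
- J. Fiat, E. Malach, and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023. arXiv:2305.09049.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
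- Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1930.
- A. Mishkin, A. Sahiner, and M. Pilanci. Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. *ICML*, 2022.
- A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.
- M. Pilanci and T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

## A CONES AND UPPER BOUNDS ON THE WIDTH

*Proof of Proposition 3.1.*

**Item 1.** An arrangement of $n$ hyperplanes through the origin of $\mathbb R^d$ has at most $2\sum_{j<d}\binom{n-1}j\le2(en/(d-1))^{d-1}$ open cells (Cover, 1965). This bounds the number of nonzero $\rho^\infty_U$.

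**Item 2.** Theorem 1.1 of (Jambulapati et al., 2023) states the following. Any finite sum of seminorms on $\mathbb R^n$ is approximated everywhere within a factor $1\pm\varepsilon$ by a nonnegative combination of $O(\varepsilon^{-2}n\log(n/\varepsilon)\log^{2.5}n)$ of its terms.

Apply it with accuracy $\varepsilon/3$ to the seminorms
$$(p,t)\mapsto\rho_U^\infty\Big(\Big\|\sum_{s\in U}p_sx_s\Big\|_2+|t|\Big)$$
on $\mathbb R^{n+1}$. Setting $p=0$ shows that the new cone weights sum to $1\pm\varepsilon/3$. After normalizing them, $N_V$ is within a factor $1\pm\varepsilon$ of its infinite width counterpart. Now use (1).

**Item 3.** Any convex combination $H$ of positive semidefinite $n\times n$ matrices has a convex combination of $O(n/\varepsilon^2)$ of them lying between $(1-\varepsilon)H$ and $(1+\varepsilon)H$ (de Carli Silva et al., 2016, Corollary 16 of the arXiv version). Apply this to the matrices $(\langle x_s,x_{s'}\rangle\mathbf 1[s,s'\in U])_{s,s'}$.

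**Item 4.** For the network $\rho^\infty$, let $(w_U^*)$ be optimal weights and let $p^*$ be a minimizer in (1). Associate with each $U$ the following $\binom{n+2}2$ numbers:
$$\mathbf 1[s,s'\in U]\quad(s\le s'),\qquad\langle w_U^*,x_s\rangle\mathbf 1[s\in U]\quad(s\in[n]),\qquad\Big\|\sum_{s\in U}p_s^*x_s\Big\|_2 .$$
By Carathéodory's theorem, some distribution on at most $\binom{n+2}2+1$ sets $U$ gives these numbers the same means as $\rho^\infty$. The three groups yield $H_V=H$, $\gamma_V(y)\ge\gamma(y)$ and $\gamma_V(y)\le\gamma(y)$, respectively.

Only item 1 used the assumption $n\ge d$. $\square$

## B THE PARALLEL LINES DATA

*Proof of Lemma 4.1.* In this proof the configuration is fixed, and implicit constants may depend on it. Let $\mathbf e_0=(1,0,\dots,0)$.

Every point is active with probability $1/2$, and $\langle\mathbf e_0,x_s\rangle\to1$. Hence $\gamma(\mathbf 1)\to1/2$. For small $r$, the given network therefore has weights $W^+$ of norm at most $1$ whose outputs all lie in $[1/4,1]$.

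If $y$ is nonconstant, use (1) with $p$ equal to $\pm1/2$ on two points of opposite labels. These points are at distance $O(r)$, and a Gaussian vector separates them with probability $O(r)$. So $\gamma(y)=O(r)$.

Fix a cut $U$. Let $W^U$ put $\mathbf e_0$ on the neurons with activation set $U$ and $0$ on the others. The weights $\frac12(W^U-\frac{\rho_U}4W^+)$ have norm at most $1$. Their output is at least $\rho_U/8$ on $U$ and at most $-\rho_U/32$ outside $U$. Faithfulness for the labeling that is positive exactly on $U$ gives $\rho_U=O(r)$. It follows that $\gamma_V(\mathbf 1)=\rho_{[n]}+o(1)$.

Pass to a subsequence on which $\pi\rho_U/r\to\nu_U$ for all cuts and $\pi\rho_{[n]}\to\kappa$. Then $\kappa\ge3\pi/8>1$, and at most $m$ of the $\nu_U$ are nonzero. Since $x_s=(1,ru_s)+O(r^2)$, we have uniformly over $\|p\|_1=2$ that
$$\frac\pi rN_V(p)=\sum_{\text{cuts }U}\frac{\pi\rho_U}r|p(U)|+\pi\rho_{[n]}\sqrt{\Big(\frac{p([n])}r\Big)^2+\Big\|\sum_sp_su_s\Big\|_2^2}+O(r).$$

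Fix a nonconstant $y$. Inserting a minimizer for $g_\nu(y)$ gives $\limsup2\pi\gamma_V(y)/r\le g_\nu(y)$. Consequently the compatible minimizers of $N_V$ satisfy $p([n])=O(r)$. Their limit points are feasible for $g_\nu(y)$, which gives the reverse inequality for the limit inferior. Thus $2\pi\gamma_V(y)/r\to g_\nu(y)$.

For $\rho^\infty$, write the Gaussian vector as $(r\zeta_0,\zeta)$. Dominated convergence gives $\pi\rho_U^\infty/r\to\mu_U$ for cuts, and $\rho^\infty_{[n]}\to1/2$. The same argument shows $2\pi\gamma(y)/r\to g_\mu(y)$. Hence faithfulness passes to the limit. $\square$

*Proof of Lemma 4.2.* For fixed $\zeta$, the values of $\zeta_0$ that separate the endpoints of gap $i$ form an interval of length $|\zeta_D|\ell_i$. Since $\mathbb E|\zeta_D|=\sqrt{2/\pi}$, we get $\mu(i)=\ell_i$.

Now consider $j$ vertical lines through $q,\ q+R_1f_1,\dots,q+R_{j-1}f_{j-1}$, where the $f_a$ are orthonormal. Let $t_0,\dots,t_{j-1}$ be the heights at which the hyperplane $\zeta_0+\langle\zeta,u\rangle=0$ meets them. The change of variables from $\zeta_0$ to $t_0$ contributes a factor $|\zeta_D|$. Moreover,
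$$\xi_a:=(t_a-t_0)/R_a=-\langle\zeta,f_a\rangle/\zeta_D .$$
With $\varphi$ the standard normal density, the heights therefore have density
$$\sqrt{\frac\pi2}\int|\zeta_D|^j\varphi(\zeta_D)\prod_{a=1}^{j-1}\frac{\varphi(\zeta_D\xi_a)}{R_a}\,d\zeta_D=\frac{C_j}{R_1\cdots R_{j-1}}\,(1+\|\xi\|_2^2)^{-(j+1)/2}.\tag{2}$$
Here $C_j>0$ depends only on $j$, and $C_2=1/2$.

In our configuration $|\xi_a|\le2bL/R=8\delta$. The case $j=2$ gives the bounds on $\mu(i,j)$, since $1/(2\|q_a-q_{a'}\|_2)=\theta_{aa'}\delta^2/b$. Summing over the second gap gives
$$\deg_\mu(i)\le(2\delta^2\ell_i/b)\cdot2DbL=4D\delta\ell_i .$$
The case $j=D$ gives the last claim. $\square$

## C WHAT THE MARGINS REVEAL ABOUT A NETWORK

Given a labeling, the *jump* $J_i\in\{-1,0,1\}$ at gap $i$ is half the label of its lower endpoint minus half the label of its upper endpoint. A neutral compatible $p$ vanishes on lines with constant labels. Summation by parts gives
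$$\|p\|_1/2=\tfrac12\sum_sy_sp_s=\sum_iJ_iP_i.\tag{3}$$
If $P\ne0$ and $P_i\in\{0,J_i\}$ for all $i$, then the corresponding $p$ is compatible. For such $P$,
$$g_\nu(y)\le\Big(F_\nu(P)+\kappa\Big|\sum_i\ell_iP_i\Big|\Big)\Big/\|P\|_1.\tag{4}$$
If $P$ is supported on at most two lines, then
$$F_\nu(P)=\sum_i\nu(i)|P_i|-2\sum_{\{i,j\}:\,P_iP_j<0}\nu(i,j)\min\{|P_i|,|P_j|\}.\tag{5}$$

For lower bounds on the margin, it suffices to check neutral vectors.

**Lemma C.1.** *Let $0\le\nu'_e\le\nu_e$ with $\sum_e\nu_e'\le6DbL$, and let $0\le\alpha\le3L$. Suppose that every neutral $p$ compatible with a nonconstant $y$ satisfies*
$$F_{\nu'}(P)+\tfrac12\Big|\sum_i\ell_iP_i\Big|\ge\alpha\|p\|_1/2 .$$
*Then $g_\nu(y)\ge\alpha$.*

*Proof.* Let $p$ be feasible for $g_\nu(y)$. Let $c_a$ be its sum on line $a$, and put $c=\sum_a|c_a|$. On each line, shrink the entries that have the sign of $c_a$ until the sum vanishes. This gives a neutral compatible $p'$ with $\|p-p'\|_1=c$ and $\|p'\|_1=2-c$. We have
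$$\sum_U\nu_U|p(U)|\ge F_{\nu'}(P')-6DbL\,c .$$

The vertical component of $\sum_sp_su_s$ has absolute value at least $|\sum_i\ell_iP_i'|-2bLc$. Its horizontal component is $\sum_ac_aq_a$. Since $\sum_ac_a=0$, we have $\sum_{a\ge2}|c_a|\ge c/2$, so this component has norm at least $Rc/(2\sqrt D)$.

The norm of a vector is at least the average of the norms of these two components, and $\kappa\ge1$. So the objective at $p$ is at least
$$\alpha(1-c/2)+c\Big(\frac R{4\sqrt D}-(6D+1)bL\Big).$$
This is at least $\alpha$, because $R=bL/(4\delta)$ and $\delta$ is small. $\square$

*Proof of Lemma 5.1.* Write $\eta=\delta^3$.

**A crude bound.** Label the points above gap $i$ on its line by $-1$, and all others by $+1$. By (4), $g_\mu(y)\le(1+\pi/2)\ell_i$.

Suppose $\nu(i)>3\ell_i$. Choose $\nu'\le\nu$ supported on hyperedges containing $i$, with total weight $3\ell_i$. Then (3) and Lemma C.1 give $g_\nu(y)\ge3\ell_i$, contradicting faithfulness. So $\nu(i)\le3\ell_i$ for all $i$. Hence $\sum_e\nu_e\le6DbL$, and from now on we apply Lemma C.1 with $\nu'=\nu$.

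**Single gaps.** Take distinct gaps $i,j$ of equal length $\ell$ on one line, and label exactly the points between them by $-1$. Then $J_i=-J_j\neq0$, and all other jumps vanish. A neutral compatible $p$ satisfies $J_iP_i\ge0$ and $J_jP_j\ge0$, and $F_\nu(P)=\sum_h\nu(h)|P_h|$. Lemma C.1 and (4) give
$$\min\{\nu(i),\nu(j)\}\le g_\nu(y)\le(\nu(i)+\nu(j))/2 .$$
Applied to $\mu$, this shows $g_\mu(y)=\ell$.

By the left inequality, at most one gap of length $\ell$ on this line has weight above $(1+\eta)\ell$. There are at least three such gaps, so every $i$ has a partner $j$ with $\nu(j)\le(1+\eta)\ell$. The right inequality then gives $\nu(i)\ge(1-3\eta)\ell$.

Suppose $\nu(i)>(1+9\eta)\ell$. For any partner $j$ and the labeling above,
$$F_\nu(P)+\tfrac12\Big|\sum_h\ell_hP_h\Big|\ge\sum_h\big(\nu(h)|P_h|-5\eta J_i\ell_hP_h\big)\ge(1+2\eta)\ell\,(|P_i|+|P_j|).$$
Lemma C.1 gives $g_\nu(y)\ge(1+2\eta)\ell$, a contradiction.

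**Degrees.** A short gap has degree at most $D\nu(i)\le2D$. So the pairs containing a short gap contribute $O(k)$ in total.

For pairs of long gaps, fix two lines and a labeling whose jumps are exactly at their $K=O(k)$ long gaps. By (5) and Lemma 4.2,
$$F_\mu(P)\ge\sum_i(\mu(i)-\deg_\mu(i))|P_i|\ge(1-4D\delta)\sum_i\ell_i|P_i| .$$
Thus $g_\mu(y)\ge(1-4D\delta)L$ by (3) and Lemma C.1.

On each line the jumps alternate in sign and their number is even, so $\sum_i\ell_iJ_i=0$. Using $P=J$ in (4) and (5), we obtain
$$(1-\eta)(1-4D\delta)LK\le(1+9\eta)LK-2\sum_{\{i,j\}:\,J_iJ_j<0}\nu(i,j).$$
The last sum is therefore $O(\delta LK)=O(k)$. Reversing all labels on one of the two lines covers their remaining pairs of long gaps. $\square$

*Proof of Lemma 5.2.* The unsafe gaps are covered by runs that violate the defining inequality. A minimal subcover covers each gap at most twice. So there are at most $200\sum_h\deg_\nu(h)/L=O(\delta k)$ unsafe gaps.

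Let $\alpha$ be the minimum in the statement. Lemma 5.1 gives $\alpha\le2$. The labeling $y_{A,\sigma}$ has jump $\sigma_i$ at each $i\in A$. All its other jumps are at long gaps adjacent to members of $A$.

Let $p$ be neutral and compatible. Put $z_i=\max\{\sigma_iP_i,0\}$ for $i\in A$, and put $\tilde P=P-\sigma z$. The vectors $\sigma z$ and $\tilde P$ have disjoint supports. The hyperedges through a gap $h$, other than $\{h\}$, have total weight at most $\deg_\nu(h)$. Applying the triangle inequality to those hyperedges gives
$$F_\nu(P)\ge F_\nu(\sigma z)+\sum_h\big(\nu(h)-2\deg_\nu(h)\big)|\tilde P_h|.\tag{6}$$

We claim that the last sum is at least $2\|\tilde P\|_1$. By integrating over levels $t>0$, it suffices to prove
$$\sum_{h\in I}\big(\nu(h)-2\deg_\nu(h)\big)\ge2|I|\tag{7}$$
for every maximal run $I$ on which $\tilde P>t$, and for every maximal run on which $\tilde P<-t$. We treat the first case. The second follows by reversing signs.

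We first show that $I$ contains a long gap adjacent to a member of $A$. There are two possibilities.

- Some gap next to $I$ has $P>t$. Then $P\ne\tilde P$ at that gap, so it belongs to $A$. Its neighbor in $I$ is long.
- No gap next to $I$ has $P>t$. Then $p$ is positive at the lowest point of $I$ and negative at its highest point, so some $h\in I$ has $J_h=1$. If $h$ were in $A$, we would have $\sigma_h=1$ and $\tilde P_h=0$. So $h$ is a long gap adjacent to a member of $A$.

Hence $I\cup\{i\}$ is a run for some $i\in A$. Since $i$ is safe, $\sum_{h\in I}\deg_\nu(h)\le L|I|/50$. Since $I$ contains a long gap, at least a third of its gaps are long, so $\sum_{h\in I}\nu(h)\ge L|I|/4$. This proves (7), as $L/4-L/25\ge2$.

By (6) and (3), we now have
$$F_\nu(P)\ge\alpha\|z\|_1+2\|\tilde P\|_1\ge\alpha\|P\|_1\ge\alpha\|p\|_1/2 .$$
Lemma C.1 completes the proof. $\square$

*Proof of Lemma 5.3.* Write $\theta=\theta_{aa'}$ and $G=G_\nu$. Each of the two inequalities reduces to the case $|S|=|T|=t\ge1$. Indeed, if $0<|S|<|T|$, then $G(S,T)$ is $|T|/|S|$ times the average of $G(S,T')$ over subsets $T'\subseteq T$ of size $|S|$.

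Let $A=S\cup T$, with $\sigma=1$ on $S$ and $\sigma=-1$ on $T$, and let $y=y_{A,\sigma}$. By (5) and Lemma 4.2,
$$F_\mu(\sigma z)\ge(1-\theta\delta^2t/b)\|z\|_1\qquad\text{for all }z\ge0 .$$
So $g_\mu(y)\ge1-\theta\delta^2t/b$ by Lemma 5.2. Inequality (4) with $P=\sigma\mathbf 1_A$ matches this up to $O(\delta^3)$. By faithfulness,
$$g_\nu(y)=1-\theta\delta^2t/b+O(\delta^3).\tag{8}$$

For $\nu$, the same choice of $P$ gives $g_\nu(y)\le1+9\delta^3-\delta^2G(S,T)/t$. Together with (8), this yields $G(S,T)\le\theta t^2/b+O(\delta t)$. The upper bound is now proved for sets of all sizes.

For the lower bound, Lemma 5.2 provides a nonzero $z\ge0$ with $F_\nu(\sigma z)\le g_\nu(y)\|z\|_1$. By (5), both sides are integrals over the level sets of $z$. So some nonempty level set $S'\cup T'$, with $S'\subseteq S$ and $T'\subseteq T$, satisfies the same inequality. Put $t'=(|S'|+|T'|)/2$. From (8) and the upper bound just proved,
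$$t'\big(\theta t/b-O(\delta)\big)\le G(S',T')\le t'\big(\theta t'/b+O(\delta)\big).$$
Thus $t-t'=O(\delta b)$. It follows that $G(S,T)\ge G(S',T')\ge\theta t^2/b-O(\delta t)$. $\square$

## D LABELINGS WITH A COMMON OPTIMIZER

*Proof of Lemma 6.1.* Let $\beta=\tau/(6D)$. Call $B_1,B_2,Q_1,\dots,Q_D$ the *parts*, and let $Y^\circ$ be the set of safe gaps in a part $Y$. A safe gap $i$ on line $a$ is *atypical* if some part $Y$ on a line $c\ne a$ has
$$\big|G_\nu(i,Y^\circ)-\theta_{ac}|Y^\circ|/b\big|>\beta .$$
Apply Lemma 5.3 to $Y^\circ$ and the set $S$ of gaps on line $a$ that deviate in one given direction. This gives $\beta|S|=O(\delta k)$. So the set $Z_0$ of atypical gaps has size $O(\delta k)$.

Start with $Z=Z_0$. While there is a safe gap $i\notin Z$ with $G_\nu(i,Z)>\beta$, add it to $Z$. If $Z_0$ is empty, nothing is added. Otherwise, suppose that $|Z|$ reaches $2|Z_0|$. At that moment $G_\nu(Z,Z)\ge\beta|Z_0|$. But Lemma 5.3 gives
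$$G_\nu(Z,Z)\le2|Z|^2/b+O(\delta|Z|)=O(\delta|Z_0|),$$
a contradiction for small $\delta$. So the process ends with $|Z|=O(\delta k)$.

Set $Y'=Y^\circ\setminus Z$ for every part. A remaining gap $i$ on line $a$ and a part $Y$ on line $c\neq a$ satisfy
$$\big|G_\nu(i,Y')-\theta_{ac}|Y|/b\big|\le2\beta+O(\delta)\le3\beta .$$
The same bound holds for $G_\mu$ by Lemma 4.2. This proves the claim about $B'_c$. Finally, $\sum_a|Q_a|=7Dk$, so $G(i,Q')\le14Dk/b+3D\beta\le\tau$. $\square$

*Proof of Lemma 6.2.* We give the proof for $\nu$ and write $G=G_\nu$. The proof for $\mu$ is identical.

Since $A$ is balanced, (4) gives the upper bound on the margin. By Lemma 5.2, it remains to show that
$$F_\nu(\sigma z)\ge\|z\|_1\,F_\nu(\sigma\mathbf 1_A)/|A|\qquad\text{for all }z\in\mathbb R^A_{\ge0}.\tag{9}$$

**Reduction to sets.** Suppose $e\cap A$ contains a gap $i$ of line $1$. Call $e$ *tied* if $e\cap A=\{i,j\}$ has exactly two elements, and *crowded* if it has more. Then:

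- a tied $e$ has $|(\sigma z)(e)|=z(e\cap A)-2\min\{z_i,z_j\}$;
- a crowded $e$ has $|(\sigma z)(e)|\ge z(e\cap A)-2z_i$, with equality at $z=\mathbf 1_A$;
- every other hyperedge has $|(\sigma z)(e)|=z(e\cap A)$.

Let $\delta^2\Gamma(i,j)$ be the weight of the tied hyperedges with $e\cap A=\{i,j\}$. Put $\Gamma(S,T)=\sum_{i\in S,j\in T}\Gamma(i,j)$.

For $i$ on line $1$, let $\delta^2\omega_i$ be the weight of the crowded hyperedges through $i$. Put $\omega_i=0$ on the other lines. A crowded hyperedge contains a gap of $A$ on some line $a\ge3$, and that gap is in $Q'$. Hence $\omega_i\le\tau$. The numbers
$$\chi_i=(\nu(i)-1)/\delta^2-2\omega_i$$
therefore satisfy $|\chi_i|\le9\delta+2\tau\le3\tau$.

Define $\Psi(S)=\chi(S)-\Gamma(S,S)$ and $S_t=\{i\in A:z_i>t\}$. Summing over hyperedges gives
$$F_\nu(\sigma z)\ge\int_0^\infty\big(|S_t|+\delta^2\Psi(S_t)\big)\,dt,$$
with equality at $z=\mathbf 1_A$. So (9) follows once we show
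$$\Psi(S)-|S|\,\Psi(A)/|A|\ge0\qquad\text{for all }S\subseteq A.\tag{10}$$

**Every gap has large tied degree.** We claim that $\Gamma(i,A)\ge1-2\tau$ for all $i\in A$.

- On line $1$, we have $\Gamma(i,A)\ge G(i,B_2')-G(i,Q')\ge1-2\tau$.
- On line $2$, the same holds with $B_1'$ in place of $B_2'$.
- On the other lines, $\Gamma(i,A)\ge G(i,B_1')-G(i,B_2')-G(i,Q')\ge2-2/\sqrt5-3\tau\ge1$.

**No set is too dense.** A tied pair either joins $B_1'$ to $B_2'$ or contains a gap of $Q'$. Lemmas 5.3 and 6.1 give
$$\Gamma(S,S)\le\frac{|S|^2}{2b}+O(\delta)|S|+2\tau|S|\le\frac{|S|^2}{2b}+3\tau|S| .$$
Since $|A|\le(2+\tau)b$, we conclude that
$$\phi:=\frac{\Gamma(A,A)}{|A|}\in[1-2\tau,\,1+4\tau],\qquad\Gamma(S,S)\le\big(\tfrac12+4\tau\big)|S|\quad\text{if }|S|\le|A|/2 .$$

**Proof of (10).** Let $\bar\chi$ be the mean of $\chi$ on $A$, and let $T=A\setminus S$. The left side of (10) equals
$$\big(\chi(S)-\bar\chi|S|\big)+\big(\phi|S|-\Gamma(S,S)\big).$$
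The first bracket is at least $-6\tau\min\{|S|,|T|\}$. If $|S|\le|A|/2$, the second bracket is at least $(\frac12-6\tau)|S|$. Otherwise it equals
$$2\Gamma(T,A)-\phi|T|-\Gamma(T,T)\ge\big(\tfrac12-12\tau\big)|T| .$$
Since $18\tau<1/2$, the sum is nonnegative in both cases. $\square$

*Proof of Lemma 6.3.* Write $\Delta_e=\nu_e-\mu_e$. By Lemma 6.2 and faithfulness, every admissible $A$ satisfies
$$\Big|\sum_e\Delta_e\,|(\sigma\mathbf 1_A)(e)|\Big|\le\varepsilon F_\mu(\sigma\mathbf 1_A)\le\varepsilon|A|\le3\varepsilon b.\tag{11}$$

For small $\delta$, Lemma 6.1 discards at most $k$ gaps. Adding at most $k$ gaps of $Q_1'$ or $Q'_2$ to $B'$ therefore gives an admissible set $A_0$. Outside $A_0$, at least $(2D+1)k$ gaps remain in each of $Q_1'$ and $Q_2'$, and at least $2k$ remain in every other $Q_a'$. Among these, choose pairwise disjoint sets as follows:

- $Y_a\subseteq Q_a'$ of size $2k$, for $a\in[D]$;
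- $S_1',S_1'',T_3,\dots,T_D\subseteq Q_1'$ and $S_2',S_2''\subseteq Q_2'$, each of size $k$.

Let $S_a\subseteq Y_a$ be arbitrary subsets of size $k$. Let $\Sigma$ be the sum of $\Delta_e$ over $S_1\times\dots\times S_D$. Define $\Sigma'$ and $\Sigma''$ by replacing $(S_1,S_2)$ with $(S_1',S_2')$ and $(S_1'',S_2'')$, respectively. The sets
$$E_1=S_1\cup S_2',\qquad E_2=S_1'\cup S_2,\qquad E_a=S_a\cup T_a\quad(a\ge3)$$
are disjoint and balanced. Hence $A_\xi=A_0\cup\bigcup_{a:\,\xi_a=1}E_a$ is admissible for every $\xi\in\{0,1\}^D$. For a hyperedge $e$, consider
$$\sum_{\xi\in\{0,1\}^D}(-1)^{D-\|\xi\|_1}\,|(\sigma\mathbf 1_{A_\xi})(e)|.\tag{12}$$

This sum vanishes unless $e$ meets every $E_a$. In that case $e$ has exactly one gap on each line and exactly one in each $E_a$. Its gap on line $a\ge3$ must lie in $S_a$. Its gaps on lines $1$ and $2$ must then lie in $S_1\times S_2$ or in $S_1'\times S_2'$.

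For such $e$, the sum (12) is the top coefficient of the multilinear polynomial
$$|\xi_1-\xi_2-\dots-\xi_D|=\sum_a\xi_a-2\xi_1\Big(1-\prod_{a\ge2}(1-\xi_a)\Big)$$
on $\{0,1\}^D$, possibly with $\xi_1$ and $\xi_2$ exchanged. This coefficient is $2(-1)^{D-1}$.

Applying (11) to the sets $A_\xi$ therefore gives $|\Sigma+\Sigma'|=O(\varepsilon k)$. The same argument bounds $|\Sigma+\Sigma''|$ and $|\Sigma'+\Sigma''|$. Hence $|\Sigma|=O(\varepsilon k)$.

It remains to pass from subsets to vectors. The convex hull of the indicators of $k$-subsets of $Y_a$ is $\{z\in[0,1]^{Y_a}:z(Y_a)=k\}$. If $z\in[-1,1]^{Y_a}$ has mean $\bar z$, then
$$z=4\Big(\tfrac12\mathbf 1+\tfrac14(z-\bar z\mathbf 1)\Big)+(2\bar z-4)\cdot\tfrac12\mathbf 1 .$$
This is a combination of two points of that hull whose coefficients have total absolute value at most $10$. By multilinearity, $\|\Delta\|\le10^D\cdot O(\varepsilon k)=O(\varepsilon k)$. $\square$

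## E TWO LOWER BOUNDS

*Proof of Lemma 7.1.* Let $\Delta=\nu-\mu$. Let $\Delta^i$ be its slice with first index $i$, and let $s_i$ be the sum of that slice. Taking $z^2=\dots=z^D=\mathbf 1$ shows that $\sum_i|s_i|\le\|\Delta\|$.

A multilinear polynomial $Z$ of degree at most $q$ in independent uniform signs satisfies $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$ (Bonami, 1970). By Hölder's inequality, $\mathbb E|Z|\ge3^{-q}(\mathbb EZ^2)^{1/2}$. Choose $z^2,\dots,z^D$ as random sign vectors and then choose $z^1$ optimally. This gives
$$\sum_i\|\Delta^i\|_2\le3^{D-1}\|\Delta\| .$$

In at least $t/2$ slices, $\nu$ has at most $2m/t\le t^{D-1}/2$ nonzero entries. Let $K$ be the support of $\nu$ in such a slice. Summing within the slice and using the Cauchy–Schwarz inequality,
$$\frac{\mu_0t^{D-1}}2\le\sum_{e\notin K}\mu_e=\sum_{e\in K}\Delta_e-s_i\le\sqrt{2m/t}\,\|\Delta^i\|_2+|s_i| .$$
Adding these inequalities over the $t/2$ slices proves the claim. $\square$

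*Proof of Theorem 7.2.* Let $k$ be the largest odd integer not exceeding $n/(5000d)$. Then $k\ge n/(15000d)$, and the configuration of Section 4 has between $dk$ and $n$ points. Fix $\delta$ in terms of $D$. From here on, constants depend only on $d$.

**Flat networks.** Consider an $\varepsilon$-faithful flat network of size at most $m$, where $m\le k^D$ and $\varepsilon\le\delta^3$. Apply Lemma 7.1 to the arrays of Lemma 6.3, with $t=2k$. We have $m\le t^D/4$. By Lemma 4.2 we may take $\mu_0t^D=\Omega(k^DR^{1-D})=\Omega(k)$. Hence
$$\varepsilon\big(1+3^{D-1}\sqrt{m/k}\big)=\Omega(1).$$
So there are $\varepsilon_d\in(0,\delta^3]$ and $c'>0$ such that $\varepsilon\le\varepsilon_d$ implies $m\varepsilon^2\ge2c'k$.

**Small $\varepsilon$.** We claim that the following holds for all sufficiently small $r$. Every $\varepsilon$-faithful network for $X_r$ with $\varepsilon\le\varepsilon_d$ and width $m\le k^D$ satisfies $m\varepsilon^2\ge c'k$.

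Otherwise there are counterexamples along a sequence $r\to0$. On a subsequence, their width $m$ is constant and their errors converge to some $\varepsilon\le\varepsilon_d$ with $m\varepsilon^2\le c'k$. Lemma 4.1 then contradicts the previous paragraph. Fix such a small $r$, and take $X_r$ as the dataset.

**Large $\varepsilon$.** If $\varepsilon_d<\varepsilon<1$, an $\varepsilon$-faithful network has $\gamma_V(y)>0$ for all $y$. Its output vectors form a linear space of dimension at most $md$ that meets every open orthant. So $md$ is at least the number of points, and $m\ge k\ge\varepsilon_d^2k/\varepsilon^2$.

In all cases $m\ge\min\{c''k/\varepsilon^2,\,k^D\}$, where $c''=\min\{c',\varepsilon_d^2\}$. This proves the theorem. $\square$

*Proof of Theorem 7.3.* It suffices to treat $d=3$, since padding the data with zeros changes neither the activation sets nor $H$.

Let $t=\lfloor n/2\rfloor-1$. Take two vertical lines in $\mathbb R^2$ at distance $t$, each with points at heights $0,1,\dots,t$, and consider $X_r$. As in the proof of Lemma 4.2, $\mu(i)=1$ for every gap. By (2), $\mu(i,j)\ge1/(6t)$ for gaps on different lines.

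Take an $\varepsilon$-spectral network of width $m$. The matrix $H$ is positive definite and $H_V$ has rank at most $3m$. Hence $m\ge(2t+2)/3\ge t/2$.

Put $\nu_U=\pi\rho_U/r$ for every cut. Given $P\in[-1,1]^{2t}$, let $p$ be the corresponding neutral vector, and set $\hat p_s=p_s\|(1,ru_s)\|_2$. Then
$$\frac\pi r\,\hat p^\top H_V\hat p=\frac\pi r\sum_U\rho_U\Big(p(U)^2+r^2\Big\|\sum_{s\in U}p_su_s\Big\|_2^2\Big)=\sum_e\nu_eP(e)^2+o(1)$$
as $r\to0$, uniformly over $P$ and over all networks. The same holds for $H$ with $\mu$ in place of $\nu$. Therefore
$$\Big|\sum_e(\nu_e-\mu_e)P(e)^2\Big|\le\varepsilon\sum_e\mu_eP(e)^2+o(1).$$

Apply this to $P=(z^1,z^2)$ and to $P=(z^1,-z^2)$. The two sums on the left differ by $4\sum_{i,j}(\nu(i,j)-\mu(i,j))z^1_iz^2_j$. The two sums on the right add up to $2\sum_i\mu(i)P_i^2\le4t$. So the $t\times t$ arrays of pair weights satisfy $\|\nu-\mu\|\le\varepsilon t+o(1)$. Fix $r$ so that this error term is at most $1/192$.

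If $m>t^2/4$, we are done. Otherwise Lemma 7.1 and $m\ge t/2$ give
$$\|\nu-\mu\|\ge\frac t{96\sqrt{2m/t}}\ge\frac1{96}.$$
Thus $\varepsilon t\ge\|\nu-\mu\|/2\ge t/(192\sqrt{2m/t})$. This rearranges to $m\varepsilon^2\ge t/(2\cdot192^2)$, which completes the proof. $\square$
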